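# Bayesian evidence accumulation on a long directed line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We often see what a neighbor chose, and when, without seeing what prompted the choice. How much evidence can a chain of such observations carry, and how quickly? We answer this question for a directed line of identical rational agents, in the drift-diffusion version of a model of Karamched, Stolarczyk, Kilpatrick and Josić. Each agent gathers independent private evidence, sees its predecessor's decision without delay, and commits once its log likelihood ratio reaches $\pm\theta$. We prove that no agent ever herds: the evidence carried by a decision stays below $2\theta$. This evidence nevertheless tends to $2\theta$ in probability, and the error probability of the $k$th agent tends to $1/(1+e^{2\theta})$. The decision time of that agent, divided by $\theta^2/(2\log k)$, converges in distribution to a Pareto law with exponent $\theta\coth\theta$. For $\theta>1.22$, agents far down the line are more accurate than the members of a clique of any size.

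## 1. Introduction

News of a choice often arrives second hand. A driver sees only the car in front, and an animal in a file sees only the one it follows. When that neighbor acts, the observer cannot tell whether it acted on its own evidence or copied someone else. The time of the action offers a clue, and people do use response times to interpret the choices of others [9].

Karamched, Stolarczyk, Kilpatrick and Josić [12] developed a normative model of such decisions. Their agents accumulate private evidence, observe their neighbors, and make an irreversible choice when their belief reaches a threshold $\pm\theta$. For three agents on a directed line, they showed that an observed decision can be worth more than $\theta$, since it may have been triggered from upstream. They suggested that this value can be much larger on a long line, and noted that a value above $2\theta$ would make all later agents herd. Whether this happens was not determined. Later analyses concern cliques, where the first decision sets off waves of further decisions [3, 13].

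Here we ask what a long line achieves. We work in continuous time, as in [3, 13], with identical agents, symmetric thresholds, conditionally independent evidence and no transmission delay. We show that the value of a decision approaches $2\theta$ but never reaches it. The odds of a wrong choice therefore tend to $e^{-2\theta}$, the square of the odds for a lone agent. Decisions also become fast. The decision time $T_k$ of agent $k$ satisfies
$$
\lim_{k\to\infty}P\Big(T_k>x\,\frac{\theta^2}{2\log k}\Big)=x^{-\theta\coth\theta},\qquad x\ge1 .
$$
The scale is that of the fastest of $k$ isolated agents. That agent's rescaled time converges to a constant, whereas on the line a random factor with a heavy tail remains.

The difficulty is that the meaning of a decision depends on its time, and the times depend on how all earlier decisions were interpreted. We reduce the problem to a nonlinear recursion for two densities. A convexity argument bounds, uniformly along the line, how often an agent fails to follow its predecessor. The exponent $\theta\coth\theta$ then comes from a renewal equation for these rare events.

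## 2. Definitions and setup

The hypotheses $H^+$ and $H^-$ are equally likely a priori. Under $H^\pm$ the private evidence of agent $k$ is
$$
X^{(k)}_t=\pm t/2+W^{(k)}_t ,
$$
where the $W^{(k)}$ are independent standard Brownian motions. With this normalization, $X^{(k)}_t$ is the log likelihood ratio (LLR) of the agent's observations up to time $t$ [5]. We fix $\theta>0$. The letter $C$ denotes constants that depend only on $\theta$.

**A single agent.** A lone agent decides at the exit time $\tau$ of $X$ from $(-\theta,\theta)$. Let $g$ and $G$ be the density and distribution function of $\tau$, and let $S=1-G$. The choice is independent of $\tau$ and is wrong with probability $1/(1+e^\theta)$.

Let $\varphi_t$ be the centered Gaussian density with variance $t$. Let $h_t$ be the density of driftless Brownian motion started at $0$ and killed at $\pm\theta$, extended by zero. By Girsanov's theorem, the belief of an undecided lone agent has density $e^{\pm x/2-t/8}h_t(x)$ under $H^\pm$, with total mass $S(t)$. Set
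$$
K(z,t)=\frac zt\,\varphi_t(z),\qquad M(t)=K(\theta,t).
$$
Since $K(z,\cdot)$ is the density of the passage time over a distance $z$,
$$
K(z,\cdot)*K(z',\cdot)=K(z+z',\cdot),\qquad \int_0^\infty e^{-t}K(z,t)\,dt=e^{-\sqrt2\,z}.\tag{2.1}
$$
Finally, let $\kappa(z,\cdot)$ be the density of the exit time from $(-\theta,\theta)$ of driftless Brownian motion started at $\theta-z$. Then $g(t)=\cosh(\theta/2)e^{-t/8}\kappa(\theta,t)$. The following estimates are proved in Appendix A.

**Lemma 2.1.**

(a) *We have $h_t=\varphi_t\beta_t$, where $\beta_t$ is even and nonincreasing in $|x|$, and $1-2e^{-2\theta(\theta-|x|)/t}\le\beta_t(x)\le1$ for $|x|<\theta$.*

(b) *For $-\theta<x\le0$, $\;h_t(x)\le\frac\theta t\int_{-\theta}^x h_t+5\varphi_t(\theta)$.*

(c) *For $0<z\le\theta$, $\;\kappa(z,t)\le K(z,t)+K(2\theta-z,t)$. If also $t\le\theta^2$, then $|\kappa(z,t)-K(z,t)|\le M(t)$.*

(d) *As $t\to0$, $\;g(t)\sim2\cosh(\theta/2)M(t)$ and $G(t)\sim2t^2g(t)/\theta^2$.*

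**Agents on a line.** Agent 1 is alone. Agent $k+1$ observes only the decision state of agent $k$. Agent $k$ decides at the first time $T_k$ at which its belief satisfies $|y^{(k)}_t|\ge\theta$, and its choice $d_k$ is the sign of that belief. As in [12, Section 6.3], a decision can trigger the next one at the same instant, and the observer is not told whether this has happened.

Let $r_k(t)$ and $w_k(t)$ be the densities of a right and of a wrong decision by agent $k$ at time $t$. Put $f_k=r_k+w_k$ and $\bar F_k(t)=P(T_k>t)$. By symmetry these functions are the same under both hypotheses. The absence of a decision is therefore uninformative, while a decision at time $t$ is worth
$$
c_k(t)=\log\frac{r_k(t)}{w_k(t)} .
$$
Bayes' rule gives
$$
y^{(k+1)}_t=X^{(k+1)}_t+d_k\,c_k(T_k)\,\mathbf 1_{\{t\ge T_k\}} .
$$
An undecided agent *herds* if it copies its predecessor whatever its private evidence. This requires $c_k(T_k)\ge2\theta$.

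If $\tau_k$ denotes the exit time of $X^{(k)}$, then $T_{k+1}\ge\min(T_k,\tau_{k+1})$. Hence
$$
\bar F_k(t)\ge S(t)^k.\tag{2.2}
$$

## 3. Social information on a line

We call $u_k=c_k-\theta$ the *surplus* of a decision. Suppose agent $k$ decides at time $t$, with surplus $u=u_k(t)\in[0,\theta)$, while agent $k+1$ is undecided. Let $x=d_kX^{(k+1)}_t$. If $x\ge-u$, agent $k+1$ *follows* at once. Otherwise it *hesitates*: its belief falls short of the threshold by the *deficit* $z=-u-x\in(0,\theta-u)$, and it continues to gather private evidence.

Hesitations that come after a wrong decision have density
$$
\nu_k(t,z)=w_k(t)\,e^{(u+z)/2-t/8}h_t(u+z),\qquad z>0.\tag{3.1}
$$
Those that come after a right decision have density $e^{\theta-z}\nu_k(t,z)$. We will use the two integrals
$$
N_k(t)=\int_0^\infty\nu_k(t,z)\,dz,\qquad \Gamma_k(t)=\int_0^\infty(1-e^{-z})\,\nu_k(t,z)\,dz .
$$
Note that $N_k=w_k\,q_t(u_k)$, where $q_t(u)=\int_{-\theta}^{-u}e^{-x/2-t/8}h_t(x)\,dx$. We set $r_0=w_0=\nu_0=u_0=0$ and $\bar F_0=1$.

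By following, an agent reveals at most half of the evidence that separates the surplus from $\theta$.

**Lemma 3.1.** *For $0\le u<\theta$,*
$$
\int_{-u}^\theta e^{x/2}h_t(x)\,dx\le e^{(\theta-u)/2}\int_{-u}^\theta e^{-x/2}h_t(x)\,dx .
$$

*Proof.* Let $\mu=(\theta-u)/2>0$ be the midpoint of the interval. The left side minus the right side equals
$$
e^{\mu/2}\int_0^{(\theta+u)/2}2\sinh(v/2)\,[h_t(\mu+v)-h_t(\mu-v)]\,dv ,
$$
which is nonpositive by Lemma 2.1(a). ∎

**Proposition 3.2.** *For $k\ge0$ and $t>0$,*
$$
w_{k+1}=Sw_k-N_k+I_k,\qquad r_{k+1}=Sr_k-e^\theta(N_k-\Gamma_k)+e^\theta I_k,\tag{3.2}
$$
*where $I_k=g\bar F_k/(1+e^\theta)+L_k$ and*
$$
L_k(t)=\int_0^t\!\!\int_0^\theta\nu_k(s,z)\,e^{-z/2-(t-s)/8}\,\kappa(z,t-s)\,dz\,ds .\tag{3.3}
$$
*For $k\ge1$ these densities are finite and positive, and*
$$
\theta\le c_k(t)\le2\theta-2^{1-k}\theta .\tag{3.4}
$$
*In particular no agent herds, and every agent is wrong with probability greater than $1/(1+e^{2\theta})$.*

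*Proof.* The claims about agent 1 are immediate. Suppose they hold for agent $k$. Agent $k+1$ can decide in three ways.

First, it may decide before agent $k$. This contributes $g\bar F_k/(1+e^\theta)$ to $w_{k+1}$, and $e^\theta$ times as much to $r_{k+1}$.

Second, it may follow. This contributes $Sw_k-N_k$ to $w_{k+1}$ and $Sr_k-e^\theta(N_k-\Gamma_k)$ to $r_{k+1}$.

Third, it may hesitate with deficit $z$ and decide a time $\delta$ later. Split $\kappa=\kappa^\uparrow+\kappa^\downarrow$ according to the side of exit. The agent is wrong if it ends up agreeing with a wrong predecessor or disagreeing with a right one. By Girsanov's theorem the density of this event is
$$
\nu_k\,e^{-z/2-\delta/8}\kappa^\uparrow+e^{\theta-z}\nu_k\,e^{-(2\theta-z)/2-\delta/8}\kappa^\downarrow=\nu_k\,e^{-z/2-\delta/8}\kappa .
$$
The same computation gives $e^\theta$ times this density for a right decision. This proves (3.2).

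Since $\nu_k(s,z)\le Cw_k(s)s^{-1/2}$ and $\int_0^\theta\kappa(z,\delta)\,dz\le\delta^{-1/2}$, the densities remain bounded on bounded intervals. They are positive by (2.2).

Decisions of the first and third kinds have surplus zero. Followers have beliefs at or beyond the threshold, so their pooled surplus is nonnegative. By Lemma 3.1 it is at most $u_k+(\theta-u_k)/2$. Hence $0\le u_{k+1}\le(\theta+u_k)/2$, which gives (3.4). The last claim follows because the error probability of agent $k$ is $E[1/(1+e^{c_k(T_k)})]$. ∎

**Remark.** The bound (3.4) holds in any finite acyclic network in which each agent observes at most one other, because the ancestors of an agent form a line.

The bound alone does not show that the surplus grows, since decisions made exactly at the threshold keep diluting it. One combination of the densities is unaffected by such decisions. If
$$
A_k=e^{-\theta}r_k-w_k=w_k(e^{u_k}-1),
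$$
then (3.2) gives
$$
A_{k+1}=SA_k+\Gamma_k.\tag{3.5}
$$
Thus surplus is created by the possibility of hesitation, and is lost when an agent decides before its predecessor.

## 4. The frequency of hesitation

We next show that early hesitations occur at most at a constant multiple of the rate at which a lone agent decides. The first step is a maximum principle.

**Lemma 4.1.** *For all $k\ge0$ and $t>0$, $\;N_{k+1}(t)\le\max\{N_k(t),I_k(t)\}$.*

*Proof.* Fix $t$. On the convex cone $\{e^\theta w\le r<e^{2\theta}w\}\cup\{0\}$ define
$$
\mathcal N(r,w)=w\,q_t\big(\log(r/w)-\theta\big),\qquad \mathcal N(0)=0 .
$$
This function is homogeneous of degree one. Let $p(x)=e^{-x/2-t/8}h_t(x)$, fix $r=e^\theta$, and put $x=\log w\in(-\theta,0]$. Then $\partial_w\mathcal N=\int_{-\theta}^xp+p(x)$. The derivative of this expression in $x$ is $e^{-x/2-t/8}(h_t'+h_t/2)\ge0$. So $\mathcal N$ is convex, and hence subadditive.

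Let $\mathbf v_*=(e^\theta,1)$. We have $\mathcal N(\mathbf v_*)\le1$. Adding a positive multiple of $\mathbf v_*$ raises $w$ and does not raise the surplus, so it cannot decrease $\mathcal N$.

By (3.2), $(r_{k+1},w_{k+1})=\mathbf v+I_k\mathbf v_*$. Here $\mathbf v$ is the contribution of the followers, which lies in the cone. Moreover,
$$
\mathbf v+N_k\mathbf v_*=(Sr_k+e^\theta\Gamma_k,\;Sw_k),
$$
and this vector has surplus at least $u_k$. Therefore $\mathcal N(\mathbf v+N_k\mathbf v_*)\le SN_k\le N_k$.

If $I_k\le N_k$, monotonicity gives $N_{k+1}\le N_k$. Otherwise subadditivity gives $N_{k+1}\le N_k+(I_k-N_k)=I_k$. ∎

We need two further estimates. For each $\varepsilon\in(0,\theta)$ there is $\gamma_\varepsilon>0$ such that, for all small $t$,
$$
M(t)/q_t(u)\le e^{-\gamma_\varepsilon/t}\qquad\text{whenever } u\le\theta-\varepsilon.\tag{4.1}
$$
Indeed, integrating over $(-\theta+2\varepsilon/3,-\theta+\varepsilon)$, where $\beta_t\ge1/2$, gives $q_t(u)\ge(\varepsilon/6)e^{-t/8}\varphi_t(\theta-2\varepsilon/3)$.

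Next, as a function of $z$,
$$
\nu_k(t,z)\;\propto\;e^{-(u/t-1/2)z}\,e^{-z^2/2t}\,\beta_t(u+z).\tag{4.2}
$$
The last two factors are nonincreasing, so the mean deficit is at most $(u/t-1/2)^{-1}$ when $u>t/2$. Hence
$$
\Gamma_k(t)\le4tN_k(t)/\theta\qquad\text{if } u_k(t)\ge\theta/2\text{ and }t\le\theta/2.\tag{4.3}
$$

**Proposition 4.2.** *There are constants $B$ and $t_0>0$ such that, for all $k\ge0$, $t\le t_0$ and $z>0$,*
$$
N_k(t),\,I_k(t)\le BM(t),\qquad f_k(t)\le C/t,\qquad \nu_k(t,z)\le CM(t)/t .
$$

*Proof.* Let $\rho_0=\int_0^\infty\min(1,1/\xi)e^{-\xi}d\xi<1$. Fix $\varepsilon\in(0,1/2)$ and $\rho$ with $(1+2\varepsilon)\rho_0<\rho<1$, and put $B=1/(1-\rho)$. We take $t_0$ small, independently of $k$.

Assume that $N_l\le BM$ on $(0,t_0]$ for all $l\le k$. This is trivial for $k=0$. We derive the other three bounds for the index $k$. Lemma 4.1 then gives $N_{k+1}\le BM$ and closes the induction.

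*The density of decisions.* Fix $t\le t_0$ and $l\le k$. If $u_l\le\theta/2$, then (4.1) gives $w_l\le B$, and so $A_{l+1}\le A_l+N_l\le e^\theta B$. If $u_l>\theta/2$, then (3.5), (4.3) and Lemma 2.1(d) give
$$
A_{l+1}\le SA_l+CtM\le SA_l+G\cdot C/t .
$$
Since $S+G=1$, it follows that $A_l\le C/t$ for all $l\le k$. Thus $w_k\le\max\{B,A_k/(e^{\theta/2}-1)\}\le C/t$, and $f_k\le(1+e^{2\theta})w_k\le C/t$.

*The density of deficits.* For $s\le t_0$ let
$$
\tilde\nu(s,z)=e^{-z/2}\nu_k(s,z)=w_k(s)\,e^{u/2-s/8}h_s(u+z).
$$
This function is nonincreasing in $z$, and its integral is at most $BM(s)$. By Lemma 2.1(b), its supremum is at most $\theta BM(s)/s+Cw_k(s)\varphi_s(\theta)$. Since $\varphi_s(\theta)/s=M(s)/\theta$, we obtain
$$
\tilde\nu(s,z)\le BM(s)\min\{1/z,\;\theta/s+C\}.\tag{4.4}
$$
This includes the stated bound on $\nu_k$.

*Delayed decisions.* In (3.3) use $\kappa(z,t-s)\le K(z,t-s)+M(t-s)$. By (2.1), the second term contributes at most $BK(2\theta,t)=o(M(t))$.

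For the first term, consider first $s\le(1-\varepsilon)t$. There $K(z,t-s)\le1/(\varepsilon t)$, and $M$ is increasing near zero. This range contributes at most $BM((1-\varepsilon)t)/\varepsilon=o(M(t))$.

For the remaining $s$, and $t$ small, we have $\theta/s+C\le(1+2\varepsilon)\theta/t$. By (4.4) and (2.1), this range contributes at most
$$
\begin{aligned}
&B\int_0^\infty\min\Big\{\frac1z,\frac{(1+2\varepsilon)\theta}t\Big\}K(\theta+z,t)\,dz\\
&\qquad\le(1+2\varepsilon)BM(t)\int_0^\infty\min\{1,1/\xi\}\Big(1+\frac{t\xi}{\theta^2}\Big)e^{-\xi}\,d\xi ,
\end{aligned}
$$
where $z=t\xi/\theta$.

All these estimates are uniform in $k$, so $L_k\le\rho BM$ on $(0,t_0]$ if $t_0$ is small. By Lemma 2.1(c), $g/(1+e^\theta)\le M$. Therefore $I_k\le(1+\rho B)M=BM$. ∎

Equation (3.2) now gives $|f_{l+1}-f_l|\le CM$ on $(0,t_0]$. Integrating this bound and the bound on $f_l$, we find that for $s\le t\le t_0$,
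$$
|\bar F_{l+1}(t)-\bar F_l(t)|\le CG(t),\qquad 0\le\bar F_l(s)-\bar F_l(t)\le C\log(t/s).\tag{4.5}
$$

## 5. The timing of early decisions

We now determine the density of early decisions, uniformly along the line.

**Theorem 5.1.** *Let $\alpha=\theta\coth\theta$. Then*
$$
\lim_{t\to0}\;\sup_{k\ge1}\;\Big|\,t f_k(t)-\alpha\,\big(1-S(t)^k\big)\,\bar F_k(t)\Big|=0 .
$$

The idea is the following. At early times a typical deficit is exponential with mean $t/\theta$. Delayed decisions then arrive at half the rate at which hesitations occur, and this fixes $N_k$. The rate of hesitation fixes $\Gamma_k$, and (3.5) converts $\Gamma_k$ into the density of decisions. These statements hold after averaging over the agents upstream of $k$.

**Averaging and rescaling.** Take any sequence $(t,k)=(t_n,k_n)$ with $t_n\to0$. Passing to a subsequence, we may assume that $(1-S(t)^k)\bar F_k(t)\to\Phi$. It suffices to show that $tf_k(t)\to\alpha\Phi$. All limits below are taken along this sequence.

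For a sequence $b_l$ define
$$
\langle b\rangle=G(t)\sum_{l=0}^{k-1}S(t)^{k-1-l}\,b_l .
$$
The weights sum to $1-S(t)^k$. Summation by parts and (3.5) give
$$
\langle b_{l+1}-b_l\rangle=G(t)\,(b_k-\langle b\rangle)\quad\text{if }b_0=0,\qquad\qquad A_k(t)=\frac{\langle\Gamma(t)\rangle}{G(t)}.\tag{5.1}
$$

For $\sigma\ge0$ let $s_\sigma=t-2t^2\sigma/\theta^2$. From the formula for $M$, we have $M(s_\sigma)/M(t)\to e^{-\sigma}$ for each fixed $\sigma$. Also, for $\sigma'\ge0$,
$$
M(s_{\sigma+\sigma'})\le3e^{-\sigma'}M(s_\sigma)\qquad\text{whenever }s_{\sigma+\sigma'}\ge t/2.\tag{5.2}
$$

The next lemma says that deficits are asymptotically exponential. Its proof is in Appendix B.

**Lemma 5.2.** *For fixed $\sigma\ge0$ and $s=s_\sigma$,*
$$
\int_0^\infty\Big|\frac t\theta\big\langle\nu(s,t\xi/\theta)\big\rangle-e^{-\xi}\langle N(s)\rangle\Big|\,d\xi=o(M(t)),
$$
*and $\langle\Gamma(s)\rangle=\frac t\theta\langle N(s)\rangle+o(tM(t))$.*

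*Proof of Theorem 5.1.* Set $m_n(\sigma)=\langle N(s_\sigma)\rangle/M(s_\sigma)$ when $s_\sigma>0$, and $m_n(\sigma)=0$ otherwise. By Proposition 4.2, $0\le m_n\le B$. Fix $\sigma$ and write $s=s_\sigma$.

We average the first equation of (3.2) at time $s$. By (5.1) and the bound $w_l(s)\le C/s$, both $\langle w_{l+1}(s)-w_l(s)\rangle$ and $G(s)\langle w(s)\rangle$ are $O(G(t)/t)=o(M(s))$. Since $g/(1+e^\theta)\sim e^{-\theta/2}M$, we obtain
$$
m_n(\sigma)=e^{-\theta/2}\langle\bar F(s)\rangle+\frac{\langle L(s)\rangle}{M(s)}+o(1).\tag{5.3}
$$

*Private decisions.* Fix $\varepsilon\in(0,1/2)$ and let $t'=(1-\varepsilon)t$, so that eventually $t'\le s\le t$. Passing from $(l,s)$ to $(k,t)$ through $(l,t')$ and $(k,t')$, and using (4.5), gives
$$
|\bar F_l(s)-\bar F_k(t)|\le C\varepsilon+C(k-l)G(t').
$$
We have $\langle k-l\rangle\le1/G(t)$ and $G(t')/G(t)\to0$. As $\varepsilon$ is arbitrary, $\langle\bar F(s)\rangle\to\Phi$.

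*Delayed decisions.* Consider (3.3) at time $s$, and call the time of hesitation $s'$. As in the proof of Proposition 4.2, replacing $\kappa$ by $K$ and discarding $s'<t/2$ changes $\langle L(s)\rangle$ by $o(M(s))$.

In the remaining integral substitute $s'=s_{\sigma+\sigma'}$ and $z=t\xi/\theta$. Brownian scaling turns $K(z,s-s')\,ds'$ into $K(\xi/\sqrt2,\sigma')\,d\sigma'$. Thus
$$
\frac{\langle L(s)\rangle}{M(s)}=\int_0^\infty\!\!\int_0^\infty J_n(\sigma',\xi)\,K(\xi/\sqrt2,\sigma')\,d\xi\,d\sigma'+o(1),
$$
where
$$
J_n(\sigma',\xi)=\mathbf 1_{\{s'\ge t/2\}}\,e^{-z/2-(s-s')/8}\,\frac{t\,\langle\nu(s',z)\rangle}{\theta M(s)} .
$$
By Proposition 4.2 and (5.2), $J_n\le Ce^{-\sigma'}$. For fixed $\sigma'$, Lemma 5.2 shows that
$$
J_n(\sigma',\xi)-m_n(\sigma+\sigma')\,e^{-\sigma'-\xi}\to0\qquad\text{in }L^1(d\xi).
$$
The kernel is bounded in $\xi$ for fixed $\sigma'$, and its integral over $\xi$ is $(\pi\sigma')^{-1/2}$. Dominated convergence in $\sigma'$ therefore applies, and (5.3) becomes
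$$
m_n(\sigma)=e^{-\theta/2}\Phi+\int_0^\infty m_n(\sigma+\sigma')R(\sigma')\,d\sigma'+o(1),\tag{5.4}
$$
with
$$
R(\sigma')=e^{-\sigma'}\int_0^\infty e^{-\xi}K(\xi/\sqrt2,\sigma')\,d\xi .
$$
By (2.1), $\int_0^\infty R=\int_0^\infty e^{-2\xi}d\xi=1/2$.

*Solving the renewal equation.* Let $D(\sigma)=\limsup_n|m_n(\sigma)-2e^{-\theta/2}\Phi|$. This function is bounded. Equation (5.4) and Fatou's lemma give $D(\sigma)\le\frac12\sup D$ for every $\sigma$. Hence $D\equiv0$, and in particular $m_n(0)\to2e^{-\theta/2}\Phi$.

By (5.1), Lemma 5.2 and Lemma 2.1(d),
$$
tA_k(t)=\frac{t^2M(t)}{\theta\,G(t)}\big(m_n(0)+o(1)\big)\longrightarrow\frac{\theta\,\Phi}{1+e^\theta}.
$$

It remains to pass from $A_k$ to $f_k=w_k(1+e^{\theta+u_k})$. We have
$$
\Big|f_k-\frac{1+e^{2\theta}}{e^\theta-1}A_k\Big|\le Cw_k\,(\theta-u_k).
$$
If $u_k\ge\theta-\varepsilon$, the right side is at most $C\varepsilon/t$. Otherwise it is at most $Ce^{-\gamma_\varepsilon/t}$, by (4.1). As $\varepsilon$ is arbitrary,
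$$
tf_k(t)\longrightarrow\frac{1+e^{2\theta}}{e^\theta-1}\cdot\frac{\theta\,\Phi}{1+e^\theta}=\alpha\Phi .\qquad∎
$$

## 6. Long lines

We can now describe the speed and accuracy of distant agents.

**Theorem 6.1.** *Consider the line of Section 2 with any $\theta>0$, and let $t_k=\theta^2/(2\log k)$. As $k\to\infty$:*

(a) *$P(T_k>xt_k)\to\min\{1,x^{-\theta\coth\theta}\}$ for every $x>0$;*

(b) *$c_k(T_k)\to2\theta$ in probability, and the probability that agent $k$ is wrong tends to $1/(1+e^{2\theta})$.*

*Proof.* Let $\Psi_k(x)=\bar F_k(xt_k)$. By Lemma 2.1(d), $G(xt_k)=k^{-1/x+o(1)}$. Thus $S(xt_k)^k$ tends to $1$ for $x<1$ and to $0$ for $x>1$.

By (2.2), $\Psi_k(x)\to1$ for $x<1$. By (4.5), $\liminf_k\Psi_k(1+\varepsilon)\ge1-C\varepsilon$ for small $\varepsilon$. On each compact subinterval of $(1,\infty)$, Theorem 5.1 shows that
$$
\frac d{dx}\big(x^\alpha\Psi_k(x)\big)=x^{\alpha-1}\big[\alpha\bar F_k(xt_k)-xt_k\,f_k(xt_k)\big]\longrightarrow0
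$$
uniformly. Integrating from $1+\varepsilon$ to $x$ and letting $\varepsilon\to0$ proves (a).

For (b), fix $\varepsilon\in(0,\theta)$. Proposition 4.2 and (4.1) give, for small $t$ and all $k$,
$$
P\big(u_k(T_k)\le\theta-\varepsilon\big)\le\bar F_k(t)+C\int_0^te^{-\gamma_\varepsilon/s}\,ds .
$$
By (a), the first term vanishes as $k\to\infty$. The second vanishes as $t\to0$. Together with (3.4), this shows that $c_k(T_k)\to2\theta$ in probability. Bounded convergence then gives the limit of the error probability $E[1/(1+e^{c_k(T_k)})]$. ∎

## 7. Comparison with cliques

In a clique of the same agents, nothing is learned socially before the first decision. That decision is worth exactly $\theta$, and every agent whose private evidence points the same way follows at once [12, 13]. The errors made in this first wave cannot be undone. The limit in the next proposition is the large-clique error rate identified in [3, 13]. We include a short proof of the bounds we need.

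**Proposition 7.1.** *Let $E_n$ be the error probability of a member of a clique of size $n$. Then*
$$
E_n\ge\frac1{(1+e^\theta)(1+e^{\theta/2})}\quad\text{for all }n,\qquad\quad\liminf_{n\to\infty}E_n\ge\frac1{2(1+e^\theta)} .
$$

*Proof.* Assume $H=H^+$. The first decision occurs at $T=\min_{i\le n}\tau_i$. It is wrong with probability $1/(1+e^\theta)$, independently of $T$, of the decider's identity, and of the other agents' evidence.

Given a wrong first decision at time $t$, each other agent follows with probability $P(X_t\le0\mid\tau>t)$. By Lemma 3.1 with $u=0$, this probability is at least $1/(1+e^{\theta/2})$. It tends to $1/2$ as $t\to0$, and $T\to0$ in probability as $n\to\infty$. ∎

**Corollary 7.2.** *If $\theta>\log(1+\sqrt2)\approx0.88$, agents far enough down the line are more accurate than the members of all sufficiently large cliques. If $\theta>1.22$, they are more accurate than the members of every clique.*

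*Proof.* By Theorem 6.1(b), it suffices to compare the two bounds with $1/(1+e^{2\theta})$. The inequality $1+e^{2\theta}>2(1+e^\theta)$ holds when $e^\theta>1+\sqrt2$. With $x=e^{\theta/2}$, the inequality $1+x^4>(1+x^2)(1+x)$ reduces to $x^3>x^2+x+1$. This holds for $x\ge1.84$, and $2\log1.84<1.22$. ∎

For example, at $\theta=3$ a lone agent is wrong with probability about $4.7\%$. The large-clique bound is about $2.4\%$, and the limit on the line is about $0.25\%$.

The cost in time is modest. Nobody in a clique of size $n$ decides before $\min_{i\le n}\tau_i$, and this time divided by $t_n$ tends to $1$ in probability. By Theorem 6.1(a), the median of $T_n/t_n$ tends to $2^{(\tanh\theta)/\theta}<2$.

## 8. Discussion

On a long line, watching one neighbor gives the accuracy of a lone agent with twice the threshold, and the decision time tends to zero. A clique shows the first decision to everyone before it has been checked against anyone else's evidence. On a line, each agent that passes a decision on has first compared it with its own evidence.

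Herding has mostly been studied in models where agents act once, in a fixed order, on a single signal [2, 4, 15]. Versions in which each agent sees only its predecessor appear in [7, 8]. In that literature, bounded signals limit learning [15], and a monotone hazard ratio condition prevents cascades from starting in finite time [10]. Lemma 3.1 is an instance of the latter idea, and $2\theta$ plays the role of the edge of the cascade set in [15]. In the present model the private signal is unbounded, and the bound comes from the stopping rule. The agents also choose when to act, and at early times their evidence is very weak. The new content of Theorem 6.1 is that the edge is still approached, together with the law of the decision times.

Other work on sequential tests in networks addresses different questions. Caginalp and Doiron [6] treat the jump in belief as a parameter, whereas here it is determined by Bayes' rule and varies with time and position. Nayyar and Teneketzis [14] optimize the policies of two observers in tandem. Bate, Pilgrim and Mann [3] find that accuracy in cliques can peak at a finite group size. The second part of Corollary 7.2 covers that size as well.

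Our results concern the continuous-time model with identical, symmetric thresholds and instantaneous transmission. We have not proved them for the discrete observations of [12], where beliefs can overshoot a threshold. We also give no rates of convergence, and the logarithmic time scale suggests that the limits are approached slowly. The Pareto limit has finite mean $\theta/(\theta-\tanh\theta)$, but convergence of $E[T_k]/t_k$ to this value would require a tail estimate that we have not established.

Finally, the bound $2\theta$ depends on each agent having a single source of social information. It would be interesting to know whether two sources per agent, suitably arranged, can drive the error probability to zero.

## Appendix A. Proof of Lemma 2.1

We use the standard passage time and method of images formulas for Brownian motion [11].

(a) The ratio $\beta_t(x)=h_t(x)/\varphi_t(x)$ is the probability that a Brownian bridge from $0$ to $x$ stays in $(-\theta,\theta)$. Anderson's inequality [1] states that the measure of a symmetric convex set under a centered Gaussian law does not increase as the set is translated along a ray from the origin. Apply it to the bridge at finitely many times and pass to the limit. This shows that $\beta_t$ is nonincreasing in $|x|$. The bridge hits $\pm\theta$ with probability $e^{-2\theta(\theta\mp x)/t}$, which gives the lower bound.

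(b) For $-\theta<x\le0$,
$$
h_t(x)\le\varphi_t(x)=\varphi_t(\theta)+\int_{-\theta}^x\frac{|v|}t\,\varphi_t(v)\,dv\le\varphi_t(\theta)+\frac\theta t\int_{-\theta}^x\varphi_t .
$$
The integral $\int_{-\theta}^x(\varphi_t-h_t)$ is at most the probability that driftless Brownian motion exits by time $t$. This probability is at most $4\int_\theta^\infty\varphi_t\le4t\varphi_t(\theta)/\theta$.

(c) Removing the opposite boundary gives $\kappa^\uparrow\le K(z,t)$ and $\kappa^\downarrow\le K(2\theta-z,t)$. The method of images gives
$$
\kappa^\uparrow=K(z,t)-K(4\theta-z,t)+K(4\theta+z,t)-\cdots .
$$
For $t\le\theta^2$, the function $K(\cdot,t)$ decreases on $[\theta,\infty)$. Hence both $K(z,t)-\kappa^\uparrow$ and $\kappa^\downarrow$ lie in $[0,M(t)]$.

(d) The same series gives $\kappa(\theta,t)\sim2M(t)$. The estimate for $G$ follows from l'Hôpital's rule, because $(t^2M)'\sim\theta^2M/2$. ∎

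## Appendix B. Proof of Lemma 5.2

Throughout, $s/t\to1$, $M(s)$ is comparable to $M(t)$, and $G(s)\le G(t)\le Ct^2M(t)$. We divide the indices $l<k$ into three classes. The first two make a negligible contribution, and in the third the deficit is nearly exponential. All quantities with index $l$ are evaluated at time $s$.

**Class 1: $A_l\le s$.** Let $\chi_l$ be the indicator of this class, and let $\hat A_l=\min(A_l,2s)$. For small $s$ we have $\Gamma_l\le BM(s)\le s$. We claim that
$$
\chi_l\,\Gamma_l\le\hat A_{l+1}-S(s)\hat A_l .
$$
If $\chi_l=1$, then $A_{l+1}\le2s$, and equality holds by (3.5). If $\chi_l=0$, the right side is nonnegative because $A_{l+1}\ge S(s)A_l$.

Averaging and using (5.1) gives
$$
\langle\chi\Gamma\rangle\le2sG(t)+2sG(s)=O(t^3M(t)).
$$
Splitting the integral that defines $N_l$ at $z=s^2$, and using $\nu_l\le CM(s)/s$, gives $N_l\le CsM(s)+2\Gamma_l/s^2$. Hence $\langle\chi N\rangle=O(tM(t))$. This class is therefore negligible in both assertions.

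**Class 2: $A_l>s$ and $\theta-u_l\le\eta$, where $\eta=s\log(1/s)/(2\theta)$.** Here
$$
\varphi_s(u_l)\le\varphi_s(\theta)\,e^{\theta\eta/s}=s^{-1/2}\varphi_s(\theta).
$$
All deficits are at most $\eta$, and $w_l\le C/s$. Thus
$$
N_l\le C\eta\,s^{-1/2}M(s)=o(M(t)),\qquad \Gamma_l\le\eta N_l=o(tM(t)),
$$
uniformly in $l$. This class is also negligible.

**Class 3: $A_l>s$ and $\theta-u_l>\eta$.** In this class $w_l\ge e^{-\theta}s$. If $u_l\le\theta-\varepsilon$, then Proposition 4.2 and (4.1) would give $w_l\le Be^{-\gamma_\varepsilon/s}$, which is impossible for small $s$. Hence $u_l\to\theta$ uniformly over the class. By definition, $(\theta-u_l)/s\to\infty$ uniformly as well.

Substitute $z=t\xi/\theta$ on the right side of (4.2). By Lemma 2.1(a), the resulting function of $\xi$ converges pointwise to $e^{-\xi}$, uniformly over the class. It is eventually bounded by $e^{-\xi/2}$. Dominated convergence gives, uniformly over the class,
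$$
\int_0^\infty(1+\xi)\,\Big|\frac{t\,\nu_l(s,t\xi/\theta)}{\theta N_l}-e^{-\xi}\Big|\,d\xi\longrightarrow0 .
$$
The function $(\theta/t)(1-e^{-t\xi/\theta})$ is at most $\xi$ and converges to $\xi$. It follows that $\Gamma_l=(t/\theta)N_l\,(1+o(1))$. Since $N_l\le BM(s)$ and the weights sum to at most one, averaging proves both assertions. ∎

## References

[1] T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc., 6 (1955), pp. 170–176.

[2] A. V. Banerjee, *A simple model of herd behavior*, Quart. J. Econ., 107 (1992), pp. 797–817.

[3] A. M. Bate, C. Pilgrim, and R. P. Mann, *Indecision and accuracy under social information across groups sizes*, arXiv:2606.28025, 2026.

[4] S. Bikhchandani, D. Hirshleifer, and I. Welch, *A theory of fads, fashion, custom, and cultural change as informational cascades*, J. Polit. Econ., 100 (1992), pp. 992–1026.

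[5] R. Bogacz, E. Brown, J. Moehlis, P. Holmes, and J. D. Cohen, *The physics of optimal decision making*, Psychol. Rev., 113 (2006), pp. 700–765.

[6] R. J. Caginalp and B. Doiron, *Decision dynamics in groups with interacting members*, SIAM J. Appl. Dyn. Syst., 16 (2017), pp. 1543–1562.

[7] B. Çelen and S. Kariv, *Observational learning under imperfect information*, Games Econ. Behav., 47 (2004), pp. 72–86.

[8] T. M. Cover, *Hypothesis testing with finite statistics*, Ann. Math. Statist., 40 (1969), pp. 828–835.

[9] C. Frydman and I. Krajbich, *Using response times to infer others' private information: an application to information cascades*, Management Sci., 68 (2022), pp. 2970–2986.

[10] H. Herrera and J. Hörner, *A necessary and sufficient condition for information cascades*, working paper.

[11] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, 1991.

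[12] B. Karamched, S. Stolarczyk, Z. P. Kilpatrick, and K. Josić, *Bayesian evidence accumulation on social networks*, SIAM J. Appl. Dyn. Syst., 19 (2020); arXiv:1810.05909.

[13] B. Karamched, M. Stickler, W. Ott, B. Lindner, Z. P. Kilpatrick, and K. Josić, *Heterogeneity improves speed and accuracy in social networks*, Phys. Rev. Lett., 125 (2020), 218302; arXiv:2007.05629.

[14] A. Nayyar and D. Teneketzis, *A sequential problem in decentralized detection with communication*, arXiv:0910.5264, 2009.

[15] L. Smith and P. Sørensen, *Pathological outcomes of observational learning*, Econometrica, 68 (2000), pp. 371–398.
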